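# Quantile Markov Decision Processes on a Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantile Markov decision process (QMDP) is solved by propagating a whole quantile function backward in time. To keep this tractable, Li, Zhong, and Brandeau suggest storing the function at $N$ equally spaced levels. We ask what the resulting algorithm computes over a long horizon $T$, and we answer the question for every finite communicating model. For fixed $N$, the stored values grow at a rate that does not depend on $N$. This rate is that of the nested quantile model whenever the latter is the same in all states. When $T$ and $N$ are proportional, we find the limit of the entire stored curve. For almost every model in which all actions have random outcomes, the fraction of levels that are correct to first order is exactly $(1-T/N)^+$. Under discounting we obtain the limit in closed form. Finally, we show that moving the levels to $j/(N+1)$ reduces the long-run error per period to $O(N^{-1/2})$, and that this rate is sharp for that grid.

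## 1. Introduction

A decision maker who cares about unfavorable outcomes may prefer to maximize a quantile of the cumulative reward of a Markov decision process (MDP). Li et al. (2022) showed that one backward pass finds the optimal value at every quantile level. The value functions can have very many breakpoints, so they suggest keeping only $N$ uniformly spaced levels, for example $N=10{,}000$. They contrast their model with a nested one, which they call quantile-based dynamic programming (QBDP). QBDP replaces the reward-to-go by a single quantile in each period, and its value need not resemble any quantile of the cumulative reward.

These two devices are related: QBDP is the grid algorithm with $N=1$, and QMDP is its limit as $N\to\infty$. In this paper we ask which of the two models the grid algorithm solves when $N$ and the horizon are both large. We find that it passes from QMDP to QBDP, and we determine where and how.

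### 1.1. Main Contributions

**What a fixed grid computes.** Apart from a bounded number of extreme levels, all stored values equal $mT+O(N)$, for a constant $m$ that does not depend on $N$ (Theorem 1). If QBDP has a state-independent growth rate, then $m$ is that rate and no level is excepted. The true quantiles grow at the optimal average reward $g$, which is in general different. Refining the grid therefore delays the error but does not change its eventual rate.

**A sharp threshold for the number of levels.** When $N/T$ converges, the rescaled stored curve converges to the solution of a Hamilton–Jacobi equation (Theorem 2). This identifies the levels that are correct to first order. For almost every model the threshold is universal (Theorem 3). With midpoint levels and $T<N$, the value at level $\tau$ acquires an error of order $T$ exactly when $T/N$ exceeds $2\min(\tau,1-\tau)$. Theorem 5 gives the discounted limit explicitly.

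**A better grid.** With the levels $j/(N+1)$, the error at a fixed level is $O(T/\sqrt N+\sqrt T)$ for all $T$ and $N$, and likewise under discounting (Theorem 4). At $N=T$ this is $O(\sqrt T)$, whereas midpoints typically give an error of order $T$.

### 1.2. Other Related Literature

Hau et al. (2023) reexamined the QMDP recursion. Hau et al. (2024) rewrote it as a quantile of a mixture and proved that rounding the levels down or up bounds the optimal value from below or above. Nested risk measures are studied by Ruszczyński (2010) and Jiang and Powell (2018).

The closest work is in distributional reinforcement learning. With one action and midpoint levels, the grid algorithm is the projected recursion of Dabney et al. (2018), analyzed by Rowland et al. (2023a). Rowland et al. (2023b, Proposition 4.1) bound the error in the mean of its fixed point by $(R_{\max}-R_{\min})/(2N(1-\gamma)^2)$. The preprint arXiv:2612.18265 (Proposition 3) determines the worst-case order of the Wasserstein error. Cheng and Zhang (2026) study statistical estimation of the fixed point. These approximation results concern the worst model in a class, and the upper bound is uninformative when $N\ll1/(1-\gamma)$. We determine the first-order error in each individual model, with control. To our knowledge, the limits below and the horizon-uniform guarantee are new.

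Several tools are borrowed. Plane waves for monotone recursions appear in Weinberger (1982). Lemma 2 solves a cell problem in the sense of Lions et al. (1987); see also Gaubert and Gunawardena (2004). Our limit arguments adapt the relaxed limits of Barles and Souganidis (1991) and the doubling of variables of Crandall and Lions (1983). The two branches in Theorem 2 are Hopf's formulas (Bardi and Evans 1984). Bertsch et al. (2020) showed that point masses in scalar conservation laws can persist for a finite time, which is the mechanism behind our threshold. The levels $j/(N+1)$ are the plotting positions of Weibull (1939).

### 1.3. Illustration of the Grid Output

Suppose each period independently pays 1 with probability $1/3$ and 0 otherwise, and store the quantiles at levels $(j-\frac12)/N$. If the stored values are $0,1,\dots,N-1$, then one period later the probability of a total at most $j-1$ is $(j-\frac13)/N$. The $j$th value thus does not increase. The update is monotone and starts from zero, so **the $j$th stored value never exceeds $j-1$, whatever the horizon.**

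Take $N=10{,}000$, $T=500$ and $j=100$. The algorithm reports at most 99 for the 1% quantile, whose true value is about 142. With the levels $j/10{,}001$, Theorem 4(a) places the reported value between about 142 and 150.

Section 2 gives the model. Section 3 analyzes uniform grids, and Section 4 presents the better grid. Section 5 treats the infinite horizon, Section 6 works out examples, and Section 7 concludes. The proofs are in the Appendix.

## 2. Markov Decision Process

The state space $\mathcal S$ and the action space $\mathcal A$ are finite. Each pair $(s,a)$ has its own finite set $\mathcal W(s,a)$ of outcomes. Outcome $w$ has probability $p_w>0$, reward $r_w\in[-R,R]$ with $R>0$, and next state $s_w$. We write $\mathbb E_{s,a}$ for expectation over the resulting pair $(r,S')$. The discount factor is $\gamma\in(0,1]$, the index $T$ counts the periods remaining, and $\Gamma_T=\sum_{t<T}\gamma^t$.

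Let $Q_\tau(X)=\inf\{x:\mathbb P(X\le x)\ge\tau\}$, and let $v_T(s,\tau)$ be the largest $\tau$-quantile of the cumulative reward over all policies. Then $v_T(s,\tau)=\inf\{x:F_T(s,x)\ge\tau\}$, where $F_T(s,x)$ is the least probability of a cumulative reward at most $x$. This probability satisfies

$$F_0(s,x)=1\{x\ge0\},\qquad F_{T+1}(s,x)=\min_a\mathbb E_{s,a}F_T\Big(S',\frac{x-r}{\gamma}\Big).\tag{1}$$

For $\gamma<1$ we also allow $T=\infty$, by taking the limit of $v_T$.

### 2.1. Assumptions

**Assumption 1 (Communication).** *From any state, every other state is reached with positive probability under some policy.*

We assume this throughout. It implies that, for some $D<\infty$, any state can be reached from any other in expected time at most $D$. It also implies (Puterman 1994) that there are $g\in\mathbb R$ and $b\in\mathbb R^{\mathcal S}$ with

$$g+b(s)=\max_a\mathbb E_{s,a}[r+b(S')].\tag{2}$$

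Put $\operatorname{sp}(b)=\max b-\min b$, $B=2R+\operatorname{sp}(b)$ and $\ell(\tau)=-\log\min(\tau,1-\tau)$. The following standard concentration bound is our benchmark.

**Lemma 1.** *For $\tau\in(0,1)$, $\ |v_T(s,\tau)-g\Gamma_T|\le\operatorname{sp}(b)+B\sqrt{\Gamma_T\,\ell(\tau)/2}$.*

## 3. Quantile Markov Decision Process on a Uniform Grid

### 3.1. The Grid Algorithm

Given levels $\tau_1<\dots<\tau_N$, the algorithm computes

$$\hat v_0=0,\qquad \hat v_{T+1}(s,j)=\max_aQ_{\tau_j}\big(r+\gamma\hat v_T(S',J)\big),\tag{3}$$

where $J$ is uniform on $\{1,\dots,N\}$ and independent of $(r,S')$. The update is monotone and $\gamma$-Lipschitz in the supremum norm. For $\gamma<1$ it converges to a fixed point $\hat v_\infty$.

Li et al. do not specify a rounding convention, so we treat every *uniform grid*

$$\tau_j=(j-1+\theta)/N,\qquad\theta\in[0,1].$$

Midpoints correspond to $\theta=\frac12$. For $\theta=0$ we use the upper quantile $\inf\{x:\mathbb P(X\le x)>\tau\}$. When $N=1$, recursion (3) is QBDP at level $\theta$.

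It is convenient to count stored values. Let $h_T(s,x)=\#\{j:\hat v_T(s,j)\le x\}$. Define the rounding $[y]=\lfloor y+1-\theta\rfloor$ for $\theta>0$ and $[y]=\lceil y\rceil$ for $\theta=0$, so that $y-\theta\le[y]\le y+1-\theta$. Then $h_0=N1\{x\ge0\}$ and $h_{T+1}=\mathcal K_\gamma h_T$, where

$$(\mathcal K_\gamma h)(s,x)=\min_a\Big[\mathbb E_{s,a}\,h\Big(S',\frac{x-r}{\gamma}\Big)\Big].\tag{4}$$

Write $\mathcal K=\mathcal K_1$. This operator on integer-valued functions is monotone, and it commutes with translating $x$ and with adding integers. Its value at $x$ depends only on $h$ over $[x-R,x+R]$.

Comparing (4) with (1) gives, by induction,

$$-\theta T\le h_T-NF_T\le(1-\theta)T.\tag{5}$$

Hence $N\gg T$ levels suffice. One might expect (5) to be very pessimistic, because it allows no cancellation among rounding errors. We will see that it is usually attained.

### 3.2. Evenly Spaced Values

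The key step is to feed the algorithm infinitely many evenly spaced values, $\rho$ of them per unit of reward. Such a profile moves rigidly.

**Lemma 2.** *For each $\rho\ge0$ there are $u_\rho\in\mathbb R^{\mathcal S}$ and a unique number $\Lambda(\rho)$ such that the waves $\chi_{\rho,z}(s,x)=\lfloor\rho x+z-u_\rho(s)\rfloor$ satisfy*

$$\mathcal K\chi_{\rho,z}=\chi_{\rho,\,z-\Lambda(\rho)}\qquad\text{for all }z\in\mathbb R.$$

*The function $\Lambda$ is $R$-Lipschitz, $\Lambda(0)=0$, and $\theta-1\le\Lambda(\rho)-g\rho\le\theta$.*

A wave of density $\rho>0$ therefore has speed $c(\rho)=\Lambda(\rho)/\rho\in[-R,R]$. Setting $c(\infty)=g$ makes $c$ continuous on $(0,\infty]$. Dense profiles move at nearly the correct speed, but sparse ones need not. Define

$$\kappa_-=\sup_{\rho\ge0}\{g\rho-\Lambda(\rho)\},\qquad\kappa_+=\sup_{\rho\ge0}\{\Lambda(\rho)-g\rho\},\qquad\kappa=\kappa_-+\kappa_+.$$

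Then $0\le\kappa_-\le1-\theta$ and $0\le\kappa_+\le\theta$.

### 3.3. Fixed Grids and Nested Quantiles

Let $\Delta=5R|\mathcal S|$ and $m=c(1/\Delta)$.

**Theorem 1 (Collapse to a Nested Quantile).**

*(a) There is an integer $j_0$, independent of $N$, $T$ and $\gamma$, such that*

$$|\hat v_T(s,j)-m\Gamma_T|\le\Delta N\qquad\text{for all }s\text{ and }j_0<j\le N-j_0.$$

*(b) Suppose the QBDP optimality equation $m'+u(s)=\max_aQ_\theta(r+u(S'))$ has a solution. Then $m=m'$, and $|\hat v_T(s,j)-m\Gamma_T|\le CN$ for every $j$, with $C$ independent of $N$, $T$ and $\gamma$.*

Intuitively, the stored values spread out until neighboring ones no longer interact. Each then follows its own copy of QBDP. With midpoints, the algorithm ends up optimizing a nested median at every level.

### 3.4. Grids Proportional to the Horizon

**Theorem 2 (Finite-Horizon Limit).** *Let $\gamma=1$, and let $T\to\infty$ with $N/T\to\lambda\in(0,\infty)$. There is a nondecreasing right-continuous function $\Phi:\mathbb R\to[0,\lambda]$, depending only on the model, $\theta$ and $\lambda$, such that*

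$$h_T(s,Ty)/T\to\Phi(y)$$

*for every $s$ and every continuity point $y$. The function $\Phi$ is continuous except for a jump of size $(\lambda-\kappa)^+$ at $g$. If $\lambda>\kappa$, then*

$$\Phi(y)=\begin{cases}\sup_{\rho\ge0}\{\rho y-\Lambda(\rho)\},&y<g,\\[2pt]\lambda+\inf_{\rho\ge0}\{\rho y-\Lambda(\rho)\},&y\ge g.\end{cases}$$

For every $\lambda$, the proof identifies $\Phi$ as the time-one viscosity solution of $h_t+\Lambda(h_y)=0$ started from a step of height $\lambda$. The exact value function corresponds to a single jump of size $\lambda$ at $g$. The grid loses $\kappa_-$ levels per period from the bottom of that jump and $\kappa_+$ from the top.

**Corollary 1.** *In Theorem 2, let $j/N\to\tau\in(0,1)$, and put $\tau_-=\Phi(g-)/\lambda$ and $\tau_+=\Phi(g)/\lambda$. The error per period $(\hat v_T(s,j)-v_T(s,\tau))/T$*

- *tends to zero if $\tau_-<\tau<\tau_+$;*
- *has a negative upper limit if $\tau<\tau_-$;*
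- *has a positive lower limit if $\tau>\tau_+$.*

*If $\lambda>\kappa$, then $\tau_-=\kappa_-/\lambda$ and $\tau_+=1-\kappa_+/\lambda$. Otherwise $\tau_-=\tau_+$.*

It remains to evaluate $\kappa_\pm$. Let $q_{s,a}$ be the least common denominator of the probabilities in $\mathcal W(s,a)$, with $q_{s,a}=\infty$ if one of them is irrational. Let $q=\min_{s,a}q_{s,a}$.

**Theorem 3 (Universal Threshold).** *Fix the probabilities and next states. For Lebesgue-almost every reward vector $(r_w)$,*

$$\kappa_+\ge\theta-1/q,\qquad\kappa_-\ge1-\theta-1/q.$$

*In particular, if $q=\infty$, then $\kappa_+=\theta$, $\kappa_-=1-\theta$ and $\kappa=1$.*

If every pair $(s,a)$ has at least two outcomes, almost every choice of probabilities gives $q=\infty$. For such models and almost all rewards, the limiting fraction of correct levels is $(1-T/N)^+$. When $\lambda>1$, both sides of (5) are then asymptotically attained in the same model.

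## 4. Algorithms and Computational Aspects

We now keep (3), including its equal weights, and change only the levels. The cost of an update is unchanged.

**Theorem 4 (A Horizon-Uniform Grid).** *Let $\tau_j=j/(N+1)$.*

*(a) For finite $T$, even without Assumption 1,*

$$v_T\big(s,\,e^{-T/N}\tau_j\big)\le\hat v_T(s,j)\le v_T\big(s,\,1-e^{-T/N}(1-\tau_j)\big).$$

*(b) For all $N$, $T$ and $\gamma$, including $T=\infty$ when $\gamma<1$,*

$$|\hat v_T(s,j)-v_T(s,\tau_j)|\le2\operatorname{sp}(b)+\frac{B\,\Gamma_T}{\sqrt{2N}}+B\sqrt{2\Gamma_T\,\ell(\tau_j)}.$$

A uniform grid can add a fixed amount of probability to a tail in every period, however small that tail is. The new grid can only multiply a tail probability by $1+1/N$. Averaged over $j$, the bound in (b) is $O(B\Gamma_T/\sqrt N+B\sqrt{\Gamma_T})$. Unlike the bounds of order $\Gamma_T^2/N$ cited in Section 1.2, it is informative for $N\ll\Gamma_T$. In exchange, it depends on $\operatorname{sp}(b)$.

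The rate $N^{-1/2}$ cannot be improved for this grid.

**Proposition 1.** *For each $N$ there is a one-state model with $R=2$, $g=0$ and $\gamma=1$ in which the levels $j/(N+1)$ give $\hat v_T(j)\ge T/(8\sqrt N)-\sqrt N$ for all $T$ and $j$.*

## 5. Extension to the Infinite Horizon

We return to uniform grids. For $\bar\rho\in(0,\infty]$, define

$$f_{\bar\rho}(y)=\sup\{\rho\in(0,\bar\rho]:c(\rho)=y\},$$

with $\sup\emptyset=0$. For $0<\rho\le\bar\rho$, the set $\{f_{\bar\rho}\ge\rho\}$ is the compact interval $c([\rho,\bar\rho])$. Hence

$$M(\bar\rho):=\int f_{\bar\rho}(y)\,dy=\int_0^{\bar\rho}\operatorname{length}\big(c([\rho,\bar\rho])\big)\,d\rho .$$

The function $M$ is continuous and nondecreasing, tends to 0 at 0, and tends to $M(\infty)$ at infinity.

**Theorem 5 (Infinite-Horizon Limit).** *Let $\gamma\to1$ with $N(1-\gamma)\to\lambda\in(0,\infty)$. If $\lambda<M(\infty)$, choose a finite $\bar\rho$ with $M(\bar\rho)=\lambda$. Otherwise let $\bar\rho=\infty$. Then, for every $s$ and at every continuity point of the right side,*

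$$(1-\gamma)\,h_\infty\Big(s,\frac{y}{1-\gamma}\Big)\to\int_{-\infty}^yf_{\bar\rho}(y')\,dy'+\big(\lambda-M(\bar\rho)\big)1\{y\ge g\}.$$

*If $q\ge3$, then $M(\infty)=\infty$ for almost every reward vector.*

In words, the density of stored values at $y$ is the largest density, up to $\bar\rho$, whose wave travels at speed $y$. When $M(\infty)=\infty$, the limit has no atom. At most one level is then correct to first order, however large $\lambda$ is.

## 6. Examples

**A single gamble.** In the example of Section 1.3,

$$\Lambda(\rho)=\min\{y:\tfrac23\lfloor y\rfloor+\tfrac13\lfloor y-\rho\rfloor\ge-\tfrac12\}.$$

This equals $0$ on $[0,1]$, $\rho-1$ on $[1,2]$ and $1$ on $[2,3]$, and $\Lambda(\rho+3)=\Lambda(\rho)+1$. Thus $\kappa_-=\kappa_+=\frac13$. For $\lambda>\frac23$, Theorem 2 gives, up to $o(T)$,

$$\hat v_T(j)=\begin{cases}j,&j<T/3,\\T/2-(N-j)/2,&N-j<T/3,\\T/3,&\text{otherwise.}\end{cases}$$

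Under discounting with $\lambda\le\log2$, Theorem 5 gives the density $1/(1-y)$ on $[0,1-e^{-\lambda}]$.

**Integer rewards.** The universal threshold does not require generic rewards. In a one-state model with integer rewards and $\theta>0$, we have $\Lambda(k)=\lceil gk+\theta-1\rceil$ at integers $k$. So $\kappa=1$ whenever $g$ is irrational.

**Risk assessment.** Li et al. propose comparing the QMDP curve with the reward distribution of the expectation-optimal policy. If the gamble pays 1 with probability $2/3$, then $g=2/3$, while $m=1$ for midpoints. For $T\gg N$ the comparison shows a gain of about $T/3$ at every level, although there is no decision to make.

## 7. Discussion

A uniform grid tracks QMDP when $N\gg T$ and, in the sense of Theorem 1, QBDP when $N\ll T$. Between these regimes its output has a deterministic limit that one function $\Lambda$ of the model determines. A small shift of the levels makes the long-run error per period vanish as the grid is refined.

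Our results concern computed values, not the performance of a policy executed from them, which also depends on tie-breaking. Theorems 2 and 5 give no convergence rate, and a first-order error can have a small coefficient. We have no closed form for the finite-horizon limit when $\lambda<\kappa$. We also leave open whether unequal weights or interpolation can improve on the rate in Theorem 4.

## Appendix. Proofs

### A.1. Proof of Lemma 2

For $u\in\mathbb R^{\mathcal S}$, consider the function

$$y\mapsto\min_a\big[\mathbb E_{s,a}\lfloor y-\rho r-u(S')\rfloor\big].$$

It is integer-valued, nondecreasing and right-continuous, and it increases by one when $y$ does. It therefore equals $\lfloor y-G_\rho u(s)\rfloor$, where $G_\rho u(s)$ is the least $y$ at which it is nonnegative. The wave identity is thus equivalent to $G_\rho u_\rho=u_\rho+\Lambda(\rho)$.

The map $G_\rho$ is monotone and commutes with adding constants, so it is nonexpansive in the supremum norm. Also $\|G_\rho u-G_{\rho'}u\|\le R|\rho-\rho'|$ and $G_00=0$. We have $[y]\ge0$ for $y>\theta-1$ and $[y]<0$ for $y<\theta-1$. Together with $y-1<\lfloor y\rfloor\le y$, this gives

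$$\theta-1\le G_\rho u(s)-\max_a\mathbb E_{s,a}[\rho r+u(S')]\le\theta.\tag{6}$$

For $\beta<1$, let $u^\beta$ be the fixed point of the contraction $u\mapsto G_\rho(\beta u)$. By (6), $u^\beta$ is the optimal $\beta$-discounted value for rewards $\rho r+e(s)$ with some $|e|\le1$. These rewards are bounded by $R'=\rho R+1$, so $(1-\beta)\|u^\beta\|\le R'$. Traveling from $s$ to $s'$ and then acting optimally gives $u^\beta(s)\ge u^\beta(s')-2R'D$.

Fix a state $s_0$. Along a subsequence $\beta\to1$, both $u^\beta-u^\beta(s_0)$ and $(1-\beta)u^\beta(s_0)$ converge. Their limits $u_\rho$ and $\Lambda(\rho)$ satisfy $G_\rho u_\rho=u_\rho+\Lambda(\rho)$.

Nonexpansiveness gives $G_\rho^nu/n\to\Lambda(\rho)$ for every $u$. Hence $\Lambda(\rho)$ is unique, and

$$\min_s(G_\rho u-u)(s)\le\Lambda(\rho)\le\max_s(G_\rho u-u)(s).\tag{7}$$

Taking $u=u_{\rho'}$ gives the Lipschitz bound, and $G_00=0$ gives $\Lambda(0)=0$. Taking $u=\rho b$ and using (2) and (6) gives the last claim. ∎

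### A.2. Proof of Theorem 1

(a) Take a wave $\chi$ of density $1/\Delta$. For each state, its jumps form an arithmetic progression with step $\Delta=5R|\mathcal S|$. The union of these progressions leaves a gap of length at least $5R$. We may therefore choose the phase so that no $\chi(s,\cdot)$ jumps in $[-2R,2R]+\Delta\mathbb Z$, and so that $\min_s\chi(s,0)=0$. Put $j_0=\max_s\chi(s,0)$ and

$$W(s,x)=\chi\big(s,\min\{\max\{x,0\},N\Delta\}\big).$$

We claim that $\mathcal KW(s,x)=W(s,x-m)$. The functions $W$ and $\chi$ agree on $[-2R,N\Delta+2R]$, and $|m|\le R$. The claim thus holds on $[-R,N\Delta+R]$ by Lemma 2. It extends to all $x$ because both sides are constant on $(-\infty,-R]$ and on $[N\Delta+R,\infty)$.

Let $W^+(s,x)=W(s,x+N\Delta)$ and $W^-=W-j_0$, so that $W^-\le h_0\le W^+$. Both functions are nondecreasing in $x$. Moreover, $W^+$ is constant for $x\ge0$ and $W^-$ is constant for $x\le0$. Hence

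$$W^+(s,x/\gamma)\le W^+(s,x),\qquad W^-(s,x/\gamma)\ge W^-(s,x).$$

Since $\Gamma_{T+1}=1+\gamma\Gamma_T$, induction using (4) and the claim gives

$$W^-(s,x-m\Gamma_T)\le h_T(s,x)\le W^+(s,x-m\Gamma_T).$$

Thus $h_T(s,m\Gamma_T-N\Delta)\le j_0$ and $h_T(s,m\Gamma_T+N\Delta)\ge N-j_0$. This proves (a), and the case $T=\infty$ follows by taking limits.

(b) Let $V(s,j)=u(s)+j\Delta'$ with $\Delta'>\operatorname{sp}(u)+2R$. For different $j$, the possible values of $r+V(S',j)$ lie in disjoint ordered intervals. The $\tau_j$-quantile of $r+V(S',J)$ is therefore $j\Delta'+Q_\theta(r+u(S'))$. So the undiscounted update maps $V$ to $V+m'$.

It follows that $\delta_T=\|\hat v_T-V-m'\Gamma_T\|$ satisfies

$$\delta_0=\|V\|,\qquad\delta_{T+1}\le\gamma\delta_T+(1-\gamma)\|V\|.$$

Hence $\|\hat v_T-m'\Gamma_T\|\le2\|V\|\le CN$. Comparing with (a) for $N>2j_0$, $\gamma=1$ and $T\to\infty$ gives $m=m'$. ∎

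### A.3. Proof of Theorem 2 and Corollary 1

We first record a local form of Lemma 2.

**Lemma 3.** *Let $C_\rho=2\|u_\rho\|+1$, and let $h$ be integer-valued. If $h(s',x')\le z+\rho x'$ for all $s'$ and all $|x'-x|\le LR$, then*

$$\mathcal K^Lh(s,x)\le z+\rho x-L\Lambda(\rho)+C_\rho .$$

*The same holds with both inequalities reversed and $-C_\rho$ in place of $C_\rho$.*

*Proof.* On the window, $h\le\chi_{\rho,z+\|u_\rho\|}$ in the first case, and $h\ge\chi_{\rho,z-\|u_\rho\|}$ in the second. The value $\mathcal K^Lh(s,x)$ depends only on this window. Apply monotonicity and Lemma 2. ∎

Fix $t_1<\infty$. Consider functions $\mathbb R\times[0,t_1)\to[0,\lambda]$ that equal 0 for $y<-Rt$ and $\lambda$ for $y>Rt$. Call such a function $U$ a *subsolution* if it is upper semicontinuous and

$$\varphi_t+\Lambda(\varphi_y)\le0$$

at every local maximum of $U-\varphi$ with $\varphi\in C^1$, $t>0$ and $\varphi_y>0$. Define a *supersolution* using lower semicontinuity, local minima and the reverse inequality.

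**Step 1: relaxed limits.** Put $\varepsilon=1/T$. Let $\overline h(y,t)$ and $\underline h(y,t)$ be the upper and lower limits of $\varepsilon h_n(s,x)$ as $\varepsilon\to0$ and $(\varepsilon x,\varepsilon n)\to(y,t)$, over all states $s$. They have the required semicontinuity. They have the required boundary values because $|\hat v_n|\le Rn$.

Suppose $\overline h-\varphi$ has a local maximum at $(y,t)$, with $t>0$ and $\nabla\varphi=(\rho,\sigma)$, $\rho>0$. Adding a quadratic to $\varphi$ makes the maximum strict on a small closed ball. Pass to a subsequence along which the upper limit at $(y,t)$ is attained. Choose $(s_\varepsilon,x_\varepsilon,n_\varepsilon)$ at which

$$h_n(s,x)-\varepsilon^{-1}\varphi(\varepsilon x,\varepsilon n)$$

is within 1 of its supremum over the ball. Strictness forces $\varepsilon(x_\varepsilon,n_\varepsilon)\to(y,t)$.

For fixed $L$ and small $\varepsilon$, it follows that

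$$h_{n_\varepsilon-L}(s',x')\le h_{n_\varepsilon}(s_\varepsilon,x_\varepsilon)+\rho(x'-x_\varepsilon)-L\sigma+2$$

for all $s'$ and all $|x'-x_\varepsilon|\le LR$. Lemma 3 gives $L(\sigma+\Lambda(\rho))\le2+C_\rho$. Letting $L\to\infty$ shows that $\overline h$ is a subsolution. Reversing the inequalities shows that $\underline h$ is a supersolution.

**Step 2: comparison.** We show that any subsolution $U$ and supersolution $Z$ satisfy

$$U(y,t)\le Z(y',t)\qquad\text{whenever }y<y'.\tag{8}$$

Suppose not. For large $k$ and small $\delta>0$, the supremum of

$$U(y,t)-Z(y',t')-(\lambda+1)e^{k(y-y')}-\frac{(t-t')^2}{\eta}-\frac{\delta}{t_1-t}-\frac{\delta}{t_1-t'}$$

is then positive for every $\eta>0$. Wherever this expression is positive, the following hold:

- $y\ge-Rt$ and $y'\le Rt'$;
- $y'-y\ge k^{-1}\log(1+1/\lambda)$;
- $|t-t'|\le\sqrt{\lambda\eta}$ and $t,t'\le t_1-\delta/\lambda$.

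The supremum is therefore attained. The first two facts bound $t+t'$ below independently of $\eta$, so $t,t'>0$ at the maximizer when $\eta$ is small. With $\rho=k(\lambda+1)e^{k(y-y')}>0$, the definitions give

$$\frac{2(t-t')}{\eta}+\frac{\delta}{(t_1-t)^2}+\Lambda(\rho)\le0\le\frac{2(t-t')}{\eta}-\frac{\delta}{(t_1-t')^2}+\Lambda(\rho),$$

a contradiction.

Take $t_1>1$ and $\Phi=\overline h(\cdot,1)$. By (8), $\Phi(y)\le\underline h(y',1)\le\Phi(y')$ for $y<y'$. So $\Phi$ is nondecreasing, and convergence holds at its continuity points. It is right-continuous because it is upper semicontinuous. Applying (8) to limits from two different sequences $(T,N)$ shows that $\Phi$ does not depend on the sequence.

**Step 3: the explicit solution.** Let $t_1=\lambda/\kappa$, or $t_1=2$ if $\kappa=0$. Put

$$\Phi_-(y,t)=\sup_{\rho\ge0}\{\rho y-t\Lambda(\rho)\}\quad(y\le gt),\qquad\Phi_+(y,t)=\lambda+\inf_{\rho\ge0}\{\rho y-t\Lambda(\rho)\}\quad(y\ge gt).$$

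In the variables $(y-gt,t)$, the function $\Phi_-$ is 1-Lipschitz in $t$. In the first variable it is finite, convex, nondecreasing and lower semicontinuous. It is thus continuous on its closed domain. It vanishes for $y<-Rt$ and equals $\kappa_-t$ on the line $y=gt$. Likewise $\Phi_+$ is continuous, equals $\lambda$ for $y>Rt$, and equals $\lambda-\kappa_+t$ on that line.

Glue the two functions, using $\Phi_+$ on the line to obtain $U$ and $\Phi_-$ on the line to obtain $Z$. The jump $\lambda-\kappa t$ is positive for $t<t_1$. So $U$ is upper semicontinuous and $Z$ is lower semicontinuous.

Suppose $Z-\varphi$ has a local minimum at $(y,t)$, with $t>0$ and $\nabla\varphi=(\rho,\sigma)$, $\rho>0$.

- If $y\le gt$, then $Z$ is linear along the ray from the origin through $(y,t)$. Differentiating along this ray gives $\rho y+\sigma t=\Phi_-(y,t)\ge\rho y-t\Lambda(\rho)$. Hence $\sigma+\Lambda(\rho)\ge0$.
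- If $y>gt$, the infimum defining $\Phi_+$ is attained at some $\rho'$. The corresponding affine function touches $Z$ from above, so $(\rho,\sigma)=(\rho',-\Lambda(\rho'))$.

Thus $Z$ is a supersolution. Symmetrically, $U$ is a subsolution: use the ray argument for $U-\lambda$ when $y\ge gt$, and a maximizing $\rho'$ when $y<gt$. By (8),

$$\overline h=\underline h=U=Z\qquad\text{for }t<t_1,\ y\ne gt.$$

If $\lambda>\kappa$, taking $t=1$ completes the proof of the theorem.

**Step 4: no jump when $\lambda\le\kappa$.** For $\delta>0$, let

$$\omega_n(\delta)=\sup_{s,x}\{h_n(s,x+\delta T)-h_n(s,x)\}.$$

This integer is nonincreasing in $n$, because $\mathcal K$ is monotone and commutes with translations and with adding integers.

Fix $t<\lambda/\kappa\le1$. By Step 3, the rescaled profiles at time $\lfloor tT\rfloor$ converge to a bounded monotone function whose only jump has size $\lambda-\kappa t$. Hence

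$$\lim_{\delta\downarrow0}\limsup_{T}\frac{\omega_T(\delta)}T\le\lim_{\delta\downarrow0}\limsup_{T}\frac{\omega_{\lfloor tT\rfloor}(\delta)}T\le\lambda-\kappa t.$$

Every jump of $\Phi$ is therefore at most $\lambda-\kappa t$. Letting $t\uparrow\lambda/\kappa$ shows that $\Phi$ is continuous. ∎

For Corollary 1, note that $\hat v_T(s,j)\le Ty$ if and only if $h_T(s,Ty)\ge j$, and that $j/T\to\tau\lambda$. Apply Theorem 2 at continuity points $y$ close to $g$ on either side, and use Lemma 1. ∎

### A.4. Proof of Theorem 3

The case $q=1$ is trivial, so let $q\ge2$. We prove the stronger statement in which the suprema defining $\kappa_\pm$ are replaced by upper limits as $\rho\to\infty$. These are Borel functions of the rewards, since $g$ and $\Lambda(\rho)$ depend continuously on the rewards. By Fubini's theorem, we may fix the mean reward of every pair $(s,a)$. This fixes $g$ and a choice of $b$.

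For $w\in\mathcal W(s,a)$, put

$$d_w=r_w+b(s_w)-\mathbb E_{s,a}[r+b(S')].$$

The vector $d$ is a translate of the reward vector. It ranges over the linear space $\mathcal D$ of vectors with mean zero on each $\mathcal W(s,a)$.

For almost every $d\in\mathcal D$, every integer vector $k$ with $k\cdot d=0$ is orthogonal to all of $\mathcal D$. On $\mathcal W(s,a)$, such a vector has the form $k_w=k_{s,a}p_w$, where $k_{s,a}=\sum_{w\in\mathcal W(s,a)}k_w$. So $k_{s,a}$ is a multiple of $q_{s,a}$, and it is zero if $q_{s,a}=\infty$.

Choose numbers $\beta_{s,a}\in(\theta-1,\theta)$, with $q_{s,a}\beta_{s,a}\in\mathbb Z$ whenever $q_{s,a}$ is finite. Let $z_w=\beta_{s,a}$ for $w\in\mathcal W(s,a)$. Then $k\cdot z\in\mathbb Z$ for every integer vector $k$ with $k\cdot d=0$. By Kronecker's theorem, this condition implies that $z$ is a limit point of $\rho d$ modulo 1 as $\rho\to\infty$.

Let $\delta<\frac12$ be smaller than the distance of every $\beta_{s,a}$ from $\{\theta-1,\theta\}$. There are arbitrarily large $\rho$ for which

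$$\rho d_w=\beta_{s,a}+n_w+e_w,\qquad n_w\in\mathbb Z,\quad|e_w|<\delta .$$

Taking expectations gives $-\mathbb E_{s,a}n=\beta_{s,a}+\mathbb E_{s,a}e\in(\theta-1,\theta)$.

Now let $y=\rho\,\mathbb E_{s,a}[r+b(S')]+\beta_{s,a}\pm\delta$. The integer $\lfloor y-\rho r_w-\rho b(s_w)\rfloor$ equals $-n_w$ for the plus sign and $-n_w-1$ for the minus sign. Its rounded expectation is therefore nonnegative in the first case and negative in the second. Hence

$$\Big|G_\rho(\rho b)(s)-\max_a\big\{\rho\,\mathbb E_{s,a}[r+b(S')]+\beta_{s,a}\big\}\Big|\le\delta .$$

By (2) and (7),

$$\min_{s,a}\beta_{s,a}-\delta\le\Lambda(\rho)-g\rho\le\max_{s,a}\beta_{s,a}+\delta .$$

All the $\beta_{s,a}$ can be chosen within $1/q$ of either endpoint of $(\theta-1,\theta)$, or arbitrarily close to it if $q=\infty$. Letting $\delta\downarrow0$ finishes the proof. ∎

### A.5. Proof of Theorem 4 and Lemma 1

With $\tau_j=j/(N+1)$, the rounding in (4) is replaced by

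$$\nu(y)=\min\{N,\lfloor(1+1/N)y\rfloor\}.$$

For $y\in[0,N]$,

$$\nu(y)\le(1+1/N)\,y,\qquad N-\nu(y)\le(1+1/N)(N-y).\tag{9}$$

The second inequality is trivial if $\nu(y)=N$. Otherwise it follows from $\lfloor x\rfloor>x-1$. Put $\hat F_T=h_T/N$. Then

$$\hat F_T(s,\hat v_T(s,j))\ge\tau_j,\qquad1-\hat F_T(s,x)>1-\tau_j\quad\text{for }x<\hat v_T(s,j).\tag{10}$$

(a) Induction using (1) and (9) gives $\hat F_T\le e^{T/N}F_T$ and $1-\hat F_T\le e^{T/N}(1-F_T)$. Combine these with (10).

(b) Fix $\alpha>0$ and let $\zeta=\alpha B^2/8+1/(\alpha N)$. Normalize $b$ so that $\min b=0$. We claim that

$$1-\hat F_T(s,x)\le\exp\{-\alpha(x-b(s)-(g+\zeta)\Gamma_T)\}.\tag{11}$$

This holds for $T=0$. Suppose it holds for $T$. Since $p\le p^\gamma$ on $[0,1]$ and $\gamma b\le b$,

$$1-\hat F_T\Big(S',\frac{x-r}\gamma\Big)\le\exp\{-\alpha(x-r-b(S')-\gamma(g+\zeta)\Gamma_T)\}.$$

The variable $r+b(S')$ lies in an interval of length $B$. Hoeffding's (1963) lemma and (2) therefore give, for every action,

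$$\mathbb E_{s,a}e^{\alpha(r+b(S'))}\le e^{\alpha(g+b(s))+\alpha^2B^2/8}.$$

The rounding contributes a factor of at most $e^{1/N}$, by (9). This proves (11) for $T+1$.

For the lower tail, normalize so that $\max b=0$ and use an action attaining the maximum in (2). The same induction gives

$$\hat F_T(s,x)\le\exp\{\alpha(x-b(s)-(g-\zeta)\Gamma_T)\}.$$

By (10), the two tail bounds imply

$$|\hat v_T(s,j)-g\Gamma_T|\le\operatorname{sp}(b)+\zeta\Gamma_T+\ell(\tau_j)/\alpha .$$

Optimizing over $\alpha$ yields

$$|\hat v_T(s,j)-g\Gamma_T|\le\operatorname{sp}(b)+B\sqrt{\frac{\Gamma_T}2\Big(\frac{\Gamma_T}N+\ell(\tau_j)\Big)}.$$

The same argument applied to $F_T$, without the terms in $1/N$, proves Lemma 1. The triangle inequality gives (b), and $T=\infty$ follows by taking limits. ∎

### A.6. Proof of Proposition 1

For each $k\in\{1,\dots,N\}$ we construct a random integer $Y_k\in\{0,\dots,N\}$ with

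$$\mathbb EY_k>\frac{kN}{N+1},\qquad\mathbb E\sqrt{Y_k}\le\sqrt k-\frac1{8\sqrt N}.$$

For $k\le N/2$, let $Y_k=k\pm\lceil\sqrt k\rceil$ with equal probabilities. The second condition follows from $\frac12(\sqrt{1+t}+\sqrt{1-t})\le1-t^2/8$. For $k>N/2$, let $Y_k=k-1$ with probability $\frac13$ and $Y_k=k$ otherwise. Here we use $k>(N+1)/3$ and $\sqrt k-\sqrt{k-1}\ge1/(2\sqrt k)$.

Let action $k$ pay $r=\sqrt{Y_k}-\mathbb E\sqrt{Y_k}$. This reward has mean zero and lies in $[-2,2]$. Put $V(j)=-\sqrt{N+1-j}$. For $k=N+1-j$,

$$\mathbb P\big(r+V(J)\ge-\mathbb E\sqrt{Y_k}\big)=\frac{\mathbb EY_k}N>1-\tau_j .$$

So the update of $V$ is at least $V+1/(8\sqrt N)$ at every level. Since $\hat v_0\ge V\ge-\sqrt N$, monotonicity completes the proof. ∎

### A.7. Proof of Theorem 5

Put $\varepsilon=1-\gamma$ and $h=h_\infty$, so that $h=\mathcal K_\gamma h$. Consider functions $\mathbb R\to[0,\lambda]$ that equal 0 for $y<-R$ and $\lambda$ for $y>R$. Here a *subsolution* is an upper semicontinuous such function $U$ for which

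$$c(\varphi'(y))\le y$$

at every local maximum $y$ of $U-\varphi$ with $\varphi\in C^1$ and $\varphi'(y)>0$. A *supersolution* is lower semicontinuous and satisfies $c(\varphi'(y))\ge y$ at such local minima.

**Step 1: relaxed limits.** Let $\overline h(y)$ and $\underline h(y)$ be the upper and lower limits of $\varepsilon h(s,x)$ as $\varepsilon x\to y$, over all $s$. Suppose $\overline h-\varphi$ has a local maximum at $y$ with slope $\rho>0$. As in A.3, we find $(s_\varepsilon,x_\varepsilon)$ with $\varepsilon x_\varepsilon\to y$ such that, on any fixed window around $x_\varepsilon$ and for small $\varepsilon$,

$$h(s',x')\le h(s_\varepsilon,x_\varepsilon)+\rho(x'-x_\varepsilon)+2 .$$

Fix $z>y$. On such a window, $(x'-r)/\gamma\le x'-r+z$ for small $\varepsilon$. Since $h$ is nondecreasing in $x$, this gives $h(s',x')\le\mathcal Kh(s',x'+z)$. Iterating $L$ times,

$$h(s_\varepsilon,x_\varepsilon)\le\mathcal K^Lh(s_\varepsilon,x_\varepsilon+Lz).$$

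Lemma 3 now gives $L(\Lambda(\rho)-\rho z)\le2+C_\rho$. Letting $L\to\infty$ and then $z\downarrow y$ shows that $\overline h$ is a subsolution. Reversing the inequalities, with $z<y$, shows that $\underline h$ is a supersolution.

**Step 2: comparison.** Any subsolution $U$ and supersolution $Z$ satisfy $U(y)\le Z(y')$ for $y<y'$. Otherwise, for large $k$, the function

$$U(y)-Z(y')-(\lambda+1)e^{k(y-y')}$$

has a positive maximum, attained at some $-R\le y<y'\le R$. With $\rho=k(\lambda+1)e^{k(y-y')}$, we would get $c(\rho)\le y<y'\le c(\rho)$.

**Step 3: verification.** Let $U$ be the claimed limit, let $Z(y)=U(y-)$, and write $f=f_{\bar\rho}$. Suppose $Z-\varphi$ has a local minimum at $y$ with slope $\rho>0$.

First, $f(y)\ge\rho$. This is immediate if $\bar\rho=\infty$ and $y=g$. In every other case there is no atom near $y$. If $f(y)<\rho'<\rho$, then $f<\rho'$ near $y$, because $\{f\ge\rho'\}$ is closed. To the right of $y$, the function $Z$ would then grow at rate at most $\rho'$, contradicting the local minimum.

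Next, suppose that $c(\rho)<y$. Since $c(f(y))=y$, we have $f(y)>\rho$. By continuity, there is $\rho'\in(\rho,f(y))$ with $c(\rho')<y$. The interval $\{f\ge\rho'\}=c([\rho',\bar\rho])$ contains $[c(\rho'),y]$. Hence $Z(y)-Z(y')\ge\rho'(y-y')$ for $y'$ just to the left of $y$, again contradicting the local minimum. Thus $Z$ is a supersolution.

Exchanging left and right shows that $U$ is a subsolution. By Step 2, $\overline h=\underline h=U$ at the continuity points of $U$.

**Step 4: the last assertion.** If $q\ge3$, then one of $\theta-1/q$ and $1-\theta-1/q$ is positive. By A.4, for almost every reward vector there are $\delta>0$ and positive numbers $\rho_n$ with

$$\rho_{n+1}\ge2\rho_n,\qquad|c(\rho_n)-g|\ge\delta/\rho_n .$$

For $\rho\le\rho_n$, the interval $c([\rho,\infty])$ contains both $g$ and $c(\rho_n)$. Each of the disjoint intervals $(\rho_n/2,\rho_n)$ therefore contributes at least $\delta/2$ to $M(\infty)$. So $M(\infty)=\infty$. ∎
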